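\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Pinit}{P_{\mathrm{init}}}
\DeclareMathOperator{\amb}{amb}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rk}{rk}

\title{What Unpaired Experiments Can Predict: Identifiability and Product Form under Multiple Smooth Push-forward Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized stochastic inverse problem, a parameter distribution is constrained by the separate laws of finitely many quantities of interest (QoI) $\phi_i:\Lambda\subset\R^p\to\R^{d_i}$. We ask when these unpaired data can fix the law of a further quantity $\psi$. Suppose that the data-generating distribution has a density, and that the $\phi_i$ are analytic, or of class $C^{d_i}$ with the distribution carried by their open dense regular set. For every Borel $\psi$, we prove that the data-consistent laws of $\psi$ have total variation diameter at least the probability of the set on which $\psi$ is not piecewise a function of a single $\phi_i$. This is the exact diameter once the experiments also record a best possible discrete label. When all maps are analytic and $\Lambda$ is connected, either $\psi$ is locally a function of one $\phi_i$ almost everywhere, or the diameter is one, however many experiments are performed. The proof rests on a stability estimate for sums $\sum_i f_i\circ\phi_i$, which also shows that these sums are closed under convergence in measure. Closedness holds locally on the regular set, and globally for analytic maps of full rank no two of which share a quantity. In both cases the I-projection sought by iterative data-consistent inversion has a product density on its support, even when the joint push-forward is singular.
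\end{abstract}

\section{Introduction}

Computational models are often calibrated against experiments that cannot be performed on the same specimen. Each experiment then reveals the law of one QoI map $\phi_i$, and nothing is observed about how the outputs of different experiments are paired. Jiang, Butler, Wildey, Kutta and Wang \cite{JBW} call the search for a parameter distribution with these laws the generalized stochastic inverse problem (GSIP). They extend data-consistent inversion (DCI) \cite{BJW} to an iteration which, under an entropy-consistency condition, converges to the I-projection of an initial distribution onto the solution set. Shi and Estep \cite{SE} give further sufficient conditions for convergence, and \cite{Copula} describes the difference from joint inversion in terms of copulas.

A calibrated distribution is computed in order to predict something that was not measured. It is therefore important to know which predictions are dictated by the data and which come from the initial distribution. With paired data, the law of every function of $(\phi_1,\dots,\phi_k)$ is determined. One might hope that enough unpaired experiments would make up for the missing pairing, and some information does combine. The laws of $\lambda_1$, $\lambda_2$ and $\lambda_1+\lambda_2$ fix a covariance, and Kolmogorov's superposition theorem \cite{Kol} supplies $2p+1$ continuous scalar maps whose laws fix every distribution on a $p$-dimensional cube. We show that smooth experiments cannot combine in this way to fix the law of a prediction.

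A second question concerns the form of the solution. Every iterate of DCI has a density $\prod_i q_i\circ\phi_i$ with respect to the initial distribution. It is not clear that the I-projection has this form, since the joint law of the QoI is typically singular when there are more outputs than parameters.

The contributions are as follows. They concern maps $\phi_i$ of class $C^{d_i}$ and absolutely continuous distributions. The regular set $\Omega$ is defined in Section~\ref{sec:geometry}. It is open and dense, and it has full measure when the maps are analytic.
\begin{enumerate}
\item \textbf{Exact Ambiguity of a Prediction:} If the data-generating distribution is carried by $\Omega$, the law of a Borel prediction can be identified only if the prediction is piecewise a function of a single experiment. The probability of the set where this fails is a lower bound for the total variation diameter of the consistent laws. It is the exact diameter after an optimal discrete label is added to the experiments (Theorem~\ref{thm:main}).
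\item \textbf{A Zero--One Law:} For analytic experiments and an analytic prediction on a connected domain, that probability is zero or one, and a comparison of Jacobian ranks decides which (Corollary~\ref{cor:analytic}).
\item \textbf{Closedness and Product Form:} The sums $\sum_i f_i\circ\phi_i$ are closed under convergence in measure near every point of $\Omega$. They are closed on all of $\Lambda$ for analytic maps of full rank no two of which share a quantity. On the same sets, the I-projection has a product density on its support (Theorem~\ref{thm:closed} and Corollary~\ref{cor:product}).
\end{enumerate}

We now place these results among earlier ones. That marginals leave an absolutely continuous distribution undetermined is due to Lindenstrauss \cite{Lin} for two coordinates, and to Gutmann, Kemperman, Reeds and Shepp \cite{GKRS} for finitely many linear projections. The closest nonlinear results come from work on Hilbert's thirteenth problem. Vitushkin and Henkin \cite{VH} and Fridman \cite{Fr70} proved closedness and nowhere density theorems for sums built from $C^1$ functions in the plane. Fridman \cite{Fr72} proved nowhere density for $C^2$ maps from $\R^3$ to $\R^2$. By duality, nowhere density says that some perturbation of the parameter distribution is invisible to the experiments. It does not say which predictions such a perturbation changes, or by how much. The product form is known for two marginals and a product-dominated reference measure \cite{BL,RT93}; see \cite{RT98} for more marginals. We know of no earlier characterization of identifiable predictions for smooth QoI maps, and no earlier closedness theorem of this kind for nonlinear vector-valued maps in arbitrary dimension.

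Several tools are borrowed. The link between Lie brackets and iterated paths follows Christ, Nagel, Stein and Wainger \cite{CNSW}, and the density-point argument for tangencies is of the kind used by Balogh \cite{Bal}. The grading of operators in Lemma~\ref{lem:fredholm} is adapted from the $N$-body spectral theory in \cite{ABG}. The final patching step is a Mittag-Leffler argument.

Section~\ref{sec:background} fixes terminology. Section~\ref{sec:geometry} contains all the geometry, and Section~\ref{sec:stability} proves the stability estimate. Sections~\ref{sec:predictions} and~\ref{sec:product} apply it to predictions and to the product form. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusions}.

\section{Background, Notation, and Terminology}\label{sec:background}

Let $\Lambda\subset\R^p$ be open, let $\phi_i:\Lambda\to\R^{d_i}$ be Borel for $1\le i\le k$, and let $P$ be the data-generating distribution. A \emph{solution} of the GSIP is a Borel probability measure $Q$ on $\Lambda$ with
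\[
Q\circ\phi_i^{-1}=P\circ\phi_i^{-1},\qquad 1\le i\le k.
\]
A \emph{prediction} is a Borel map $\psi$ from $\Lambda$ to a standard Borel space. Its \emph{ambiguity} is
\[
\amb(\psi):=\sup\big\{Q(\psi\in A)-Q'(\psi\in A):\ Q,Q'\text{ solutions},\ A\text{ Borel}\big\}\in[0,1].
\]
This is the total variation diameter of the set of data-consistent laws of $\psi$. The law is \emph{identified} if $\amb(\psi)=0$. A \emph{label} is a Borel map $\ell:\Lambda\to\{0,1,2,\dots\}$. We write $\amb_\ell(\psi)$ for the ambiguity when every $\phi_i$ is replaced by $(\phi_i,\ell)$. Thus $\amb_\ell(\psi)\le\amb(\psi)$.

Call a Borel set \emph{readable} if, on that set, $\psi=\chi\circ\phi_i$ for one index $i$ and one Borel map $\chi$. By exhaustion, there are disjoint readable sets $A_1,A_2,\dots$ such that
\begin{equation}\label{eq:hidden}
U_\psi:=\Lambda\setminus\bigcup_jA_j
\end{equation}
contains no readable set of positive probability. This \emph{hidden set} is unique up to a $P$-null set.

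The analysis takes place in the following measure-theoretic setting. Let $(X,\mu)$ be a standard probability space. Let $(\cL,\preceq)$ be a finite partially ordered set, with least element $0$, in which any two elements have a greatest lower bound $F\wedge G$. For each $F\in\cL$ let $\pi_F$ be a Borel map from $X$ to a standard Borel space. We require that $\pi_0$ is constant and that $\pi_G$ is a Borel function of $\pi_F$ whenever $G\preceq F$. A function of $\pi_F$ is called \emph{$F$-measurable}. An \emph{$F$-fiber} is a level set of $\pi_F$ with its conditional probability measure. Conditional expectation given $\pi_F$ is denoted by $\E_F$, and we also regard it as a Markov kernel.

The family $(\pi_F)$ is \emph{admissible} for $\mu$ if for all $F,G$ there is an $n\ge1$ such that
\begin{equation}\label{eq:AC}
(\E_F\E_G)^n(x,\cdot)\ll \E_{F\wedge G}(x,\cdot)\qquad\text{for $\mu$-a.e. }x.
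\end{equation}
For comparable $F$ and $G$ this is automatic. Admissibility passes to every probability measure $\nu\ll\mu$, because the conditional measures of $\nu$ are equivalent to those of $\mu$ restricted to $\{d\nu/d\mu>0\}$.

\section{Smooth QoI Maps Generate Admissible Families}\label{sec:geometry}

Let $X\subset\R^p$ be open. Suppose that, for $F\ne0$, the map $\pi_F:X\to\R^{d_F}$ is a submersion of class $C^{d_F}$ with $d_F\ge1$, and put $d_0=0$. For incomparable $F,G$ set
\[
r:=\min(d_F,d_G),\qquad \Delta_0:=\ker D\pi_F+\ker D\pi_G,\qquad \Delta_{s+1}:=\Delta_s+[\Delta_s,\Delta_s].
\]
The family is \emph{regular} if, for each such pair and near each point, there is an $s\le r-1$ such that $\Delta_0,\dots,\Delta_s$ have constant rank and $\Delta_s=\ker D\pi_{F\wedge G}$. Note that $\Delta_s$ is of class $C^{r-1-s}$, so the brackets involved are defined. Informally, $\pi_{F\wedge G}$ collects the quantities that $\pi_F$ and $\pi_G$ have in common.

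The QoI maps are \emph{regular on $X$} if there is a regular family on $X$ such that each $\phi_i|_X$ is a Borel function of some $\pi_F$, and each $\pi_F$ is a Borel function of some $\phi_i|_X$. The \emph{regular set} $\Omega$ is the union of all such $X\subset\Lambda$. Two experiments \emph{share a quantity} if some nonconstant $C^1$ function on an open subset of $\Lambda$ is a function of each of the two QoI maps separately.

\begin{lemma}\label{lem:regular}
\begin{enumerate}[(a)]
\item If each $\phi_i$ is of class $C^{d_i}$, then $\Omega$ is dense in $\Lambda$. If the $\phi_i$ are analytic, then $\Lambda\setminus\Omega$ is Lebesgue null.
\item Suppose that the $\phi_i$ are analytic, that $D\phi_i$ has rank $d_i$ almost everywhere, and that no two experiments share a quantity. Then the QoI maps are regular on an open subset of $\Lambda$ of full measure.
\end{enumerate}
\end{lemma}

\begin{proof}
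(a) We start from any nonempty open subset of $\Lambda$ and shrink it finitely many times. First arrange that each $\phi_i$ has constant rank, and replace it by a maximal set of components with independent differentials. On a small open set the old and new maps are functions of each other. Together with the constant map, this gives a list of submersions, each of class $C^d$ with values in $\R^d$ for its own $d$. Order them by reverse inclusion of kernels, and identify maps with equal kernels. Shrink, now and whenever a map is added, so that every sum of two kernels has constant rank.

For an incomparable pair, $\Delta_0$ is of class $C^{r-1}$ and has corank at most $r-1$. Suppose that $\Delta_s$ is of class $C^{r-1-s}$ and has corank $c$, where $1\le c\le r-1-s$. After shrinking, $\Delta_{s+1}$ has constant rank and is of class $C^{r-2-s}$. Either its corank is less than $c$, or $\Delta_s$ is involutive. Hence, for some $s\le r-1$, either $\Delta_s$ is the whole tangent space, or the Frobenius theorem gives a $C^c$ submersion into $\R^c$ with kernel $\Delta_s$. In the second case add it to the list. Since $c<r$, the construction ends if pairs are treated in order of decreasing $r$.

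The map with kernel $\Delta_s$ is the greatest lower bound of the pair. Indeed, a $C^1$ map annihilated by two $C^1$ vector fields is annihilated by their bracket, as one sees by mollifying the map. So any kernel in the list that contains $\Delta_0$ also contains $\Delta_s$. Finally, on a small ball, inclusion of kernels implies functional dependence. This proves that $\Omega$ is dense. For analytic maps all these objects are analytic, and each shrinking can be carried out around every point outside a null set.

(b) Take $\cL=\{0,1,\dots,k\}$ with $1,\dots,k$ incomparable and $\pi_i=\phi_i$. Off a closed null set, the $\phi_i$ are submersions and the distributions $\Delta_s$ have locally constant rank. A proper involutive $\Delta_s$ would give a shared quantity by the Frobenius theorem. So the corank, which is at most $r-1$ for $s=0$, decreases strictly until it vanishes.
\end{proof}

\begin{lemma}\label{lem:admissible}
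A regular family on $X$ is admissible for every absolutely continuous probability measure on $X$.
\end{lemma}

\begin{proof}
It suffices to treat one measure $\mu$ with a positive continuous density. By the coarea formula, its conditional measures are equivalent to Hausdorff measure on the fibers. Fix incomparable $F,G$, put $H=F\wedge G$, and let $F_1,F_2,\dots$ be the sequence $F,G,F,G,\dots$. For $x_0\in X$, the paths
\[
M_j:=\{(x_1,\dots,x_j)\in X^j:\ \pi_{F_i}(x_i)=\pi_{F_i}(x_{i-1}),\ 1\le i\le j\}
\]
form a $C^r$ manifold, and $M_{j+1}\to M_j$ is a submersion. For almost every $x_0$, the Markov chain with kernels $\E_{F_1},\E_{F_2},\dots$ has an absolutely continuous law on $M_j$. The endpoint map $e_j$ takes values in the $H$-fiber of $x_0$. The range of $De_j$ contains $\ker D\pi_{F_j}(x_j)$, and
\[
\operatorname{rank}De_{j+1}=\dim\big(\ran De_j+\ker D\pi_{F_{j+1}}(x_j)\big).
\]
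So the rank increases strictly unless $\Delta_0(x_j)\subset\ran De_j$.

Suppose that this inclusion holds on a set of positive measure in $M_j$ on which $De_j$ has rank $\varrho<p-d_H$. Near a density point of this set, choose $\varrho$ coordinates along which $e_j$ is an immersion, and fix the others using Fubini's theorem. We obtain a $\varrho$-dimensional $C^r$ submanifold $\Sigma\subset X$ such that $\Delta_0\subset T\Sigma$ on a subset $\Theta$ of positive measure in $\Sigma$. Locally $\Sigma=\{u=0\}$ for a $C^r$ submersion $u$.

Assume that $s\le r-2$ and that $\Delta_s\subset T\Sigma$ almost everywhere on $\Theta$. If $\xi,\zeta$ are $C^1$ sections of $\Delta_s$, then $\xi u$ is $C^1$ and vanishes almost everywhere on $\Theta$. So does its differential along $\Sigma$, and hence so does $\zeta\xi u$. By symmetry, $[\xi,\zeta]u=0$ almost everywhere on $\Theta$. By induction $\ker D\pi_H\subset T\Sigma$ at some point, which contradicts $\varrho<p-d_H$.

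The rank therefore increases along almost every path until it equals $p-d_H$. Thus $e_{2p}$ is almost everywhere a submersion into the $H$-fiber, and \eqref{eq:AC} holds with $n=p$.
\end{proof}

\section{A Stability Estimate for Sums of Functions of the QoI}\label{sec:stability}

Fix an admissible family on $(X,\mu)$ and put $N=|\cL|$. Our aim is to show that, on a set of nearly full measure, a sum $\sum_Ff_F$ of $F$-measurable functions can be rewritten with terms whose norms are controlled by the norm of the sum. The estimate must survive the deletion of any small set, provided that we may enlarge that set by a fixed factor.

Unmarked norms are $L^2$ norms or operator norms. An operator $S$ is \emph{dominated} by a positive operator $R$ if $|Su|\le R|u|$ for all $u$. An operator dominated by $R_1+R_2$ is a sum of operators dominated by $R_1$ and by $R_2$. This is the Riesz decomposition property of the regular operators on $L^2$ \cite{AB}.

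Let $\kappa(x,x')$ be the density in \eqref{eq:AC}. As $C\to\infty$, the integrals $\int\kappa1_{\{\kappa>C\}}\,\E_{F\wedge G}(x,dx')$ decrease to zero almost everywhere. By Egorov's theorem the convergence is uniform, for all pairs, on a set $Z$ of measure as close to one as we wish. The Schur test then gives, for all $F,G$ and $\varepsilon>0$, a constant $C$ and a positive operator $R$ with
\begin{equation}\label{eq:doeblin}
1_Z(\E_F\E_G)^n\le C\,\E_{F\wedge G}+R,\qquad\|R\|\le\varepsilon.
\end{equation}
Subsets of $Z$ have the same property. We fix $Z$ for the rest of this section.

\begin{lemma}\label{lem:words}
Let $H=F_0\wedge\dots\wedge F_j$ and $\varepsilon>0$. There are $C,\eta>0$ such that every operator $W=\E_{F_0}m_1\E_{F_1}\cdots m_j\E_{F_j}$ with multipliers $|m_i|\le1_Z$ has the following properties.
\begin{enumerate}[(i)]
\item $W=S+S'$, where $S$ is dominated by $C\E_H$ and $\|S'\|\le\varepsilon$.
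\item $\|W\|\le\varepsilon$ if some $m_i$ vanishes outside a set $B$ with $\E_H1_B\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove (i) for every operator $W$ dominated by $\E_F1_Z\E_G$, with $H=F\wedge G$. Let $q(t)=(1-(1-t)^M)^n$, where $M$ is so large that $\sqrt t\,|1-q(t)|\le\varepsilon/2$ on $[0,1]$. Then $\|W-q(WW^*)W\|\le\varepsilon/2$. The operator $q(WW^*)W$ is a fixed linear combination of the operators $(WW^*)^aW$ with $a\ge n$. By \eqref{eq:doeblin}, each of these is dominated by
\[
\E_F\E_G1_Z(\E_F\E_G)^a\le C\E_H+R',
\]
where $R'$ is positive and its norm is as small as we wish. The Riesz decomposition gives (i) in this case, with constants independent of $W$.

The general case of (i) follows by induction on $j$, the case $j=0$ being trivial. Decompose the product up to $\E_{F_{j-1}}$ as $S+S'$, and let $H'=F_0\wedge\dots\wedge F_{j-1}$. Then $Sm_j\E_{F_j}$ is dominated by a multiple of $\E_{H'}1_Z\E_{F_j}$, so the first case applies to it.

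For (ii), use (i) with $\varepsilon^2/2$, so that $\|W\|^2\le\|W^*S\|+\varepsilon^2/2$. Let $\overline W$ be the product with multipliers $|m_i|$, and put $w=\overline W^{\,*}1$. Then $|W^*Su|\le Cw\,\E_H|u|$, while $0\le w\le1$ and $\E_Hw\le\eta$. Hence $\|W^*S\|\le C\sqrt\eta$.
\end{proof}

We next describe the sets that may be deleted. A set $B\subset Z$ \emph{absorbs} a fiber if $Z\setminus B$ is null in that fiber. We call $B$ \emph{$\eta$-closed above $H$} if, for every $F\succeq H$, almost every $F$-fiber is either absorbed by $B$ or gives $B$ measure at most $\eta$. When $H=0$ we simply say \emph{$\eta$-closed}. Countable intersections and increasing unions preserve this property. The union of an $\eta$-closed set and an $\eta'$-closed set is $(\eta+\eta')$-closed, and likewise above $H$. In particular, each $D\subset Z$ has a least $\eta$-closed superset $\cl_\eta D$, up to null sets.

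Absorbing a fiber of one map may force the absorption of fibers of another. The next lemma shows that this cascade stays small.

\begin{lemma}\label{lem:closure}
For each $\eta>0$ there is $C_\eta\ge1$ such that $\mu(\cl_\eta D)\le C_\eta\,\mu(D)$ for all $D\subset Z$.
\end{lemma}

\begin{proof}
Put $\beta=\eta/N$. We choose constants for each $H\in\cL$, working from the maximal elements downward. Given $M_G\ge1$ for all $G\succ H$, choose $\varepsilon_H>0$ with $\varepsilon_H\sum_{G\succ H}M_G\le\beta/(4N)$. By Lemma~\ref{lem:words}, there is $C_H\ge1$ such that, for all incomparable $F,G$ with $F\wedge G=H$ and all $G$-measurable $u\ge0$,
\begin{equation}\label{eq:split}
\E_F(1_Zu)\le C_H\E_Hu+\E_F|S'_{F,G}u|,\qquad\|S'_{F,G}\|\le\varepsilon_H.
\end{equation}
Then choose $M_H\ge1$ with $M_H\ge4\beta^{-1}C_H\sum_{G\succ H}M_G$.

For a tuple $u=(u_F)$ of nonnegative $F$-measurable functions in $L^2$, define
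\[
(\Phi u)_F:=\beta^{-1}\Big(\sum_{G\text{ incomparable with }F}\E_F|S'_{F,G}u_G|+C_F\sum_{G\succ F}\E_Fu_G\Big).
\]
By the choice of constants, $\Phi$ at least halves the norm $\max_F\|u_F\|/M_F$. By \eqref{eq:split},
\[
\beta\sum_{H\preceq F}(\Phi u)_H\ge\sum_{G\not\preceq F}\E_F(1_Zu_G).
\]
Let $u^0_F=\beta^{-1}\E_F1_D$ and $u=\sum_{a\ge0}\Phi^au^0$. Then $\sum_F\|u_F\|^2\le C\mu(D)$, and
\begin{equation}\label{eq:super}
\E_F\Big(1_D+1_Z\sum_{G\not\preceq F}u_G\Big)\le\beta\sum_{H\preceq F}u_H.
\end{equation}
Set $B=D\cup\big(Z\cap\bigcup_G\{u_G>1\}\big)$, so that $\mu(B)\le(C+1)\mu(D)$. On an $F$-fiber, the functions $u_H$ with $H\preceq F$ are constant. If one of them exceeds one, then $B$ absorbs the fiber. Otherwise \eqref{eq:super} gives $\E_F1_B\le\beta N=\eta$. Thus $B$ is $\eta$-closed.
\end{proof}

Let $L^2(F)$ be the space of $F$-measurable functions in $L^2(\mu)$. For $H\in\cL$ and $K\subset Z$, define
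\[
\cH_H:=\bigoplus_{F\succeq H}L^2(F),\qquad T_{H,K}:\cH_H\to L^2(\mu),\qquad T_{H,K}f:=N^{-1/2}\,1_K\sum_{F\succeq H}f_F.
\]
Then $\|T_{H,K}\|\le1$, and for $G\succeq H$ we view $\cH_G$ as a subspace of $\cH_H$. The \emph{gap} of $T=T_{H,K}$ is the infimum of the nonzero spectrum of $T^*T$, taken to be one if $T=0$. If the gap is at least $\gamma>0$, then every $g\in\ran T$ has a preimage of norm at most $\gamma^{-1/2}\|g\|$.

These operators commute with multiplication by bounded $H$-measurable functions. They therefore act separately on the $H$-fibers, whose conditional measures we denote by $\mu_y$. The gap on the fiber $y$ is a measurable function of $y$, and its essential infimum is the gap of $T$.

We call $K$ \emph{$H$-robust}, with constants $\eta,\gamma>0$, if $T_{H,K\setminus B}$ has gap at least $\gamma$ for every $B$ that is $\eta$-closed above $H$. We call $K$ \emph{robust} if it is $H$-robust for every $H\in\cL$. The next lemma says that robustness strictly above $H$ leaves only a compact obstruction on each $H$-fiber.

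\begin{lemma}\label{lem:fredholm}
Let $K$ be $G$-robust for all $G\succ H$. There are $n\ge1$, $\eta_1>0$, $m<\infty$ and an operator $S$ on $\cH_H$, acting on $H$-fibers, with the following properties. On almost every $H$-fiber, $\|S\|\le13/12$ and the squared Hilbert--Schmidt norm of $S$ is at most $m$. If $B$ is $\eta_1$-closed above $H$, then on almost every $H$-fiber with $\mu_y(B)\le\eta_1$, each $f$ admits $v\in\sum_{G\succ H}\ker T_{G,K\setminus B}$ such that
\begin{equation}\label{eq:fredholm}
\|f-v-Sf\|\le\tfrac1{12}\|f\|+n\|T_{H,K\setminus B}f\|.
\end{equation}
One may take $v=0$ if $f$ is orthogonal to these kernels.
\end{lemma}

\begin{proof}
Let $\eta_0,\gamma_0$ be common robustness constants, and let $B$ be $\eta_0$-closed above $H$. Write $T=T_{H,K\setminus B}$ and $b=T^*T$. Let $p_F$ be the projection onto the component $L^2(F)$, let $e_G=\sum_{F\succeq G}p_F$, and let $k_G$ be the orthogonal projection onto $\ker T_{G,K\setminus B}$. In any fixed order of the factors, put
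\[
\Pi:=\prod_{G\succ H}(1-k_G),\qquad a:=(1-b)^n\Pi.
\]
The vector $v=f-\Pi f$ lies in the required sum of kernels, and it vanishes if $f$ is orthogonal to them. Since $b\Pi f=bf$, we have $\|\Pi f-af\|\le n\|Tf\|$. It remains to approximate $a$ within $1/12$ by an operator $S$ that does not depend on $B$.

For $G\succ H$, the operator $k_G^{(n)}:=(e_G-e_Gbe_G)^n$ is within $(1-\gamma_0)^n$ of $k_G$. Let $a'$ be obtained from $a$ by replacing each $k_G$ with $k_G^{(n)}$. Then $\|a-a'\|\le N(1-\gamma_0)^n$. Inserting $1=\sum_Fp_F$, expand $a'$ as an integer combination of words $p_{F_0}bp_{F_1}\cdots bp_{F_j}$. The \emph{type} of such a word is $F_0\wedge\dots\wedge F_j$. Let $a^{[G]}$ be the sum of the terms of type $G$.

Fix $G\succ H$. The sum $\sum_{G'\succeq G}a^{[G']}$ is obtained by setting $p_F=0$ for all $F\not\succeq G$. It therefore equals
\[
k_G^{(n)}\prod_{G'\succ H}\big(e_G-k^{(n)}_{G\vee G'}\big).
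\]
Here $G\vee G'$ is the least common upper bound, and the corresponding operator is zero if there is no common upper bound. If we restore the exact projections, this product vanishes. Indeed, $k_{G\vee G'}\le k_G$, so $k_G$ commutes with every factor, and it annihilates the factor with $G'=G$. The sum thus has norm at most $N(1-\gamma_0)^n$.

By M\"obius inversion on $\cL$, each $a^{[G]}$ with $G\succ H$ has norm $O((1-\gamma_0)^n)$, with a constant depending only on $\cL$. Fix $n$ so large that $\|a-a^{[H]}\|\le1/36$.

Each word in $a^{[H]}$ has the form considered in Lemma~\ref{lem:words}, with multipliers $N^{-1}1_{K\setminus B}$. Replace these multipliers one at a time by $N^{-1}1_K$. Part (ii) gives $\eta_1\le\eta_0$ such that this changes $a^{[H]}$ by at most $1/36$ on the fibers with $\mu_y(B)\le\eta_1$. By part (i), the resulting operator is within $1/36$ of an operator $S$ whose entries are dominated by $C\E_H$. On each $H$-fiber these entries have kernels bounded by $C$, which gives $m$. Finally, $\|a\|\le1$ gives $\|S\|\le13/12$.
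\end{proof}

The operator $S$ does not by itself give a uniform gap. Fibers with a small gap must be discarded, and discarding them cuts the fibers of the other maps, which may create new small gaps. The proof below shows that a gap can collapse on a given fiber only a bounded number of times.

\begin{theorem}\label{thm:robust}
For every $\varepsilon>0$ there is a robust set $K\subset Z$ with $\mu(Z\setminus K)<\varepsilon$.
\end{theorem}

\begin{proof}
We treat the elements of $\cL$ one at a time, from the maximal elements downward, starting with $K=Z$. Suppose that $K$ is $G$-robust, with constants $\eta_0,\gamma_0$, for every $G$ treated before $H$. It suffices to make $K$ also $H$-robust by deleting an $\eta_0/2$-closed set of measure less than a given $\varepsilon$. Such a deletion preserves the earlier robustness, with $\eta_0/2$ in place of $\eta_0$.

Take $n,\eta_1,m,S$ from Lemma~\ref{lem:fredholm}. Put $\theta=(8n)^{-2}$ and $\alpha=\min(\eta_0,\eta_1)/4$. Choose $0<\eta'\le\alpha$ so small that
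\begin{equation}\label{eq:budget}
C_\alpha(4m+1)\eta'/\theta<\varepsilon/2.
\end{equation}
We drop the index $H$ from $T_{H,K}$.

\medskip
{\bf Step 1 (Construct the deletions):}
We define increasing $\alpha$-closed sets $B_j$, beginning with $B_0=\emptyset$, and put $K_j=K\setminus B_j$. Let $\Gamma_j(y)$ be the essential infimum of the gap of $T_{K_j\setminus B}$ on the fiber $y$, taken over all $B$ that are $\eta'$-closed above $H$. Such sets can be patched along $H$-measurable partitions. Hence there is a sequence $B^\nu$ of them along which the gap decreases to $\Gamma_j$ on almost every fiber.

Say that the fiber $y$ \emph{fails at stage $j$} if $\Gamma_j(y)=0$, and let $Y_j\subset X$ be the union of the failing fibers. A failing fiber is not absorbed by $B_j$, nor by $B^\nu$ for large $\nu$. So $\mu_y(B_j)\le\alpha$ and $\mu_y(B^\nu)\le\eta'$. By the diagonal argument, we may pass to a subsequence depending measurably on $y$ so that $1_{B^\nu}\rightharpoonup\rho$ weakly in $L^2(\mu_y)$, with $\rho$ measurable on $Y_j$. Then $\int\rho\,d\mu_y\le\eta'$. Put
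\[
D_j:=Y_j\cap Z\cap\{\rho>\theta\},\qquad B_{j+1}:=\cl_\alpha(D_0\cup\dots\cup D_j).
\]
By Markov's inequality, $\mu(D_j)\le(\eta'/\theta)\,\mu(Y_j)$.

\medskip
{\bf Step 2 (Extract an approximate kernel vector):}
In Steps 2--4 we work on one fiber that fails at stage $j$ and is not absorbed by $B_{j+1}$, and we pass to subsequences freely. Estimate \eqref{eq:fredholm} applies on this fiber with $B=B_j\cup B^\nu$ and with $B=B_{j+1}\cup B^\nu$.

There are unit vectors $f_\nu\perp\ker T_{K_j\setminus B^\nu}$ with $T_{K_j\setminus B^\nu}f_\nu\to0$. Let $f_\nu\rightharpoonup f$. Then $f\perp\ker T_{K_j}$, and $Sf_\nu\to Sf$ because $S$ is compact on the fiber. By \eqref{eq:fredholm}, $\limsup\|f_\nu-Sf_\nu\|\le1/12$. Consequently
\begin{equation}\label{eq:limit}
\|Sf\|\ge\tfrac{11}{12},\qquad\|f-Sf\|\le\tfrac1{12},\qquad\limsup\|f_\nu-f\|\le\tfrac16.
\end{equation}

\medskip
{\bf Step 3 (Correct it to an exact kernel vector):}
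Write $T_*=T_{K_{j+1}}$ and $T_\nu=T_{K_{j+1}\setminus B^\nu}$. Suppose that vectors $z$ and $u_\nu$ satisfy
\begin{equation}\label{eq:state}
T_\nu(z+u_\nu)\to0,\qquad\limsup\|u_\nu\|\le\delta.
\end{equation}
Let $u_\nu\rightharpoonup u$, and put $z'=z+u$, $w_\nu=u_\nu-u$ and $g=T_*z'$. Then $\|z'-z\|\le\delta$, $w_\nu\rightharpoonup0$ and $\limsup\|w_\nu\|\le\delta$. We have $T_*=T_\nu+1_{B^\nu}T_*$, and $\rho\le\theta$ on $K_{j+1}$. Therefore
\[
\|g\|^2=\lim\langle g,T_*(z'+w_\nu)\rangle=\lim\langle g1_{B^\nu},g+T_*w_\nu\rangle\le\theta\|g\|^2+\sqrt\theta\,\|g\|\,\delta.
\]
Thus $\limsup\|T_\nu w_\nu\|\le\|g\|\le2\sqrt\theta\,\delta=\delta/(4n)$. Since $Sw_\nu\to0$, estimate \eqref{eq:fredholm} gives $v_\nu\in\ker T_\nu$ with
\[
\limsup\|w_\nu-v_\nu\|\le\delta/12+\delta/4\le\delta/2.
\]
So \eqref{eq:state} holds for $z'$ and $w_\nu-v_\nu$, with $\delta/2$ in place of $\delta$.

Iterate this, starting from $z=f$, $u_\nu=f_\nu-f$ and $\delta=1/6$. The successive vectors $z'$ converge, and $T_*z'$ tends to zero. Their limit lies in $\ker T_{K_{j+1}}$ and is within $1/3$ of $f$.

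\medskip
{\bf Step 4 (Count the failures):}
Let $h_j$ be the orthogonal projection of $f$ onto $\ker T_{K_{j+1}}$. The kernels increase with $j$, so $h_j\perp\ker T_{K_j}$. Vectors $h_j$ from different stages are therefore orthogonal. Moreover $\|h_j\|\le1$, and \eqref{eq:limit} and Step 3 give
\[
\|Sh_j\|\ge\tfrac{11}{12}-\tfrac{13}{12}\cdot\tfrac13>\tfrac12.
\]
By the Hilbert--Schmidt bound there are at most $4m$ such stages. An absorbed fiber never fails again. Hence almost every fiber fails at most $4m+1$ times.

\medskip
{\bf Step 5 (Discard the remaining fibers):}
Step 4 gives $\sum_j\mu(Y_j)\le4m+1$. So $\mu(Y_j)\to0$, and $\mu(B_j)<\varepsilon/2$ by Lemma~\ref{lem:closure} and \eqref{eq:budget}. Choose $j$ large and then $\gamma>0$ small, so that
\[
B':=\cl_{\eta'/2}\big(Z\cap\{\Gamma_j\circ\pi_H<\gamma\}\big)
\]
has measure less than $\varepsilon/2$. The set $B_j\cup B'$ is $\eta_0/2$-closed. Put $K'=K_j\setminus B'$, and let $B$ be $\eta'/2$-closed above $H$. Then $B\cup B'$ is $\eta'$-closed above $H$. So $T_{K'\setminus B}$ has gap at least $\gamma$ on almost every fiber with $\Gamma_j\ge\gamma$, and it vanishes on the other fibers. Thus $K'$ is $H$-robust.
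\end{proof}

\section{Identifiability of Predictions}\label{sec:predictions}

Robustness allows a sign function that is nearly invisible to the experiments to be replaced by one that is exactly invisible and still bounded by one. The bound is what keeps the perturbed measures nonnegative.

\begin{lemma}\label{lem:correct}
Let $K$ be robust and $\varepsilon>0$. There is $\tau>0$ with the following property. If $s:X\to\{-1,1\}$ satisfies $\|\E_F(1_Ks)\|\le\tau$ for all $F$, then there is a function $h$ with
\[
|h|\le1_K,\qquad\E_Fh=0\ \text{ for all }F\in\cL,\qquad\int hs\,d\mu\ge\mu(K)-\varepsilon.
\]
\end{lemma}

\begin{proof}
Let $\eta,\gamma$ be the robustness constants for $H=0$, and write $T_K=T_{0,K}$. By the Hahn--Banach theorem, it suffices to show that $\|s-v\|_{L^1(K)}\ge\mu(K)-\varepsilon$ for every $v\in\ran T_K$. We may assume that $\|v\|_{L^1}\le2$.

Fix $t_1>1$ and put $\sigma=2/\log t_1$. Since $\int_0^\infty\mu(|v|>t)\,dt\le2$, some $t\in[1,t_1]$ satisfies $t\,\mu(|v|>t)\le\sigma$. Let $B=\cl_\eta\{|v|>t\}$, so that $\mu(B)\le C_\eta\sigma/t$. We have $\|1_{K\setminus B}v\|^2\le2t$. By robustness, $1_{K\setminus B}v=T_{K\setminus B}f$ with $\|f\|^2\le2t/\gamma$. Also $\|T_{K\setminus B}^*s\|\le\tau+\mu(B)^{1/2}$. Hence
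\[
\|s-v\|_{L^1(K)}\ge\int_{K\setminus B}s(s-v)\,d\mu\ge\mu(K)-C_\eta\sigma-(2C_\eta\sigma/\gamma)^{1/2}-(2t_1/\gamma)^{1/2}\tau.
\]
Choose $t_1$ large and then $\tau$ small.
\end{proof}

\begin{theorem}\label{thm:main}
Let each $\phi_i$ be of class $C^{d_i}$, and let $P$ be absolutely continuous with $P(\Omega)=1$. The last condition is automatic if the $\phi_i$ are analytic. Then every Borel prediction $\psi$ satisfies
\[
\amb(\psi)\ \ge\ \min_\ell\,\amb_\ell(\psi)\ =\ P(U_\psi),
\]
where the minimum is over all labels. The lower bound is approached by pairs of solutions $Q_\pm\le2P$ with $\frac12(Q_++Q_-)=P$. In particular, if the law of $\psi$ is identified, then up to a $P$-null set $\Lambda$ is a countable union of Borel sets on each of which $\psi$ is a function of a single $\phi_i$.
\end{theorem}

\begin{proof}
{\bf Step 1 (Localize):}
Fix a label $\ell$ and $0<\varepsilon<1/2$. We may assume that $P(U_\psi)>0$ and that $\psi$ takes values in $[0,1)$. The set $\Omega$ is a countable union of open sets on which the QoI maps are regular. Choose finitely many disjoint Borel sets $X_j\subset U_\psi$ of positive probability that cover $U_\psi$ up to probability $\varepsilon$. We require each $X_j$ to lie in one of these open sets and in one level set of $\ell$.

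By Lemma~\ref{lem:admissible}, the corresponding family is admissible for $\mu_j:=P(\cdot\mid X_j)$. Theorem~\ref{thm:robust} gives robust sets $K_j\subset X_j$ with $\mu_j(K_j)>1-\varepsilon$. Let $\tau$ be the smallest of the constants that Lemma~\ref{lem:correct} assigns to them.

\medskip
{\bf Step 2 (Choose random signs):}
Fix $j$ and $F$, and let $x,x'$ have law $\mu_j$ and be conditionally independent given a common value of $\pi_F$. We claim that $\psi(x)\ne\psi(x')$ almost surely. Otherwise the conditional law of $\psi$ given $\pi_F$ has an atom with positive probability. Selecting the leftmost atom of greatest mass gives a Borel map $\chi$ with $\psi=\chi\circ\pi_F$ on a subset of $X_j$ of positive probability. Since $\pi_F$ is a function of one $\phi_i$, this subset is readable, contrary to $X_j\subset U_\psi$.

Attach independent symmetric signs to the dyadic intervals $I$ of length $2^{-M}$, and let $s(\lambda)$ be the sign of the interval containing $\psi(\lambda)$. The mean over the signs of $\|\E_F(1_{K_j}s)\|^2$ is at most
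\[
\sum_I\|\E_F1_{\{\psi\in I\}}\|^2=\Pr\big(\psi(x)\text{ and }\psi(x')\text{ lie in the same }I\big).
\]
By the claim, this tends to zero as $M\to\infty$. There are finitely many pairs $(j,F)$. So some $M$ and some choice of signs give $\|\E_F(1_{K_j}s)\|\le\tau$ for all of them.

\medskip
{\bf Step 3 (Construct two solutions):}
Lemma~\ref{lem:correct} gives a function $h_j$ supported in each $K_j$. Put $h=\sum_jh_j$ and $Q_\pm=(1\pm h)P$. On $X_j$, each $(\phi_i,\ell)$ is a function of some $\pi_F$. Hence the push-forward of $hP$ under $(\phi_i,\ell)$ vanishes, and $Q_\pm$ solve the labeled problem. The event $\{s=1\}$ is determined by $\psi$, and
\[
Q_+(s=1)-Q_-(s=1)=\int hs\,dP\ge(1-2\varepsilon)\big(P(U_\psi)-\varepsilon\big).
\]
Letting $\varepsilon\to0$ gives $\amb_\ell(\psi)\ge P(U_\psi)$.

\medskip
{\bf Step 4 (Attain the bound):}
With the sets in \eqref{eq:hidden}, let $\ell=j$ on $A_j$ and $\ell=0$ on $U_\psi$. On $A_j$, the prediction is a function of one $\phi_i$. So the law of $(\phi_i,\ell)$ determines $Q(A_j\cap\{\psi\in A\})$ for every $A$. Every solution of the labeled problem gives the remaining set $U_\psi$ mass $P(U_\psi)$. Hence $\amb_\ell(\psi)\le P(U_\psi)$.
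\end{proof}

For a differentiable map $\phi$, write $\rk\phi$ for the largest rank of $D\phi$ on $\Lambda$.

\begin{corollary}\label{cor:analytic}
Let $\Lambda$ be connected, let $\phi_1,\dots,\phi_k$ and $\psi:\Lambda\to\R^d$ be analytic, and let $P$ be absolutely continuous.
\begin{enumerate}[(a)]
\item If $\rk(\phi_i,\psi)>\rk\phi_i$ for every $i$, then $\amb(\psi)=1$, and $\amb_\ell(\psi)=1$ for every label.
\item Otherwise there is one $i$ such that $\psi$ is a function of $\phi_i$ near almost every point, and $\amb_\ell(\psi)=0$ for some label.
\end{enumerate}
\end{corollary}

\begin{proof}
An analytic map attains its largest rank on an open set of full measure. In case (b) the constant rank theorem gives the local dependence, and so $P(U_\psi)=0$.

In case (a), suppose that $\psi=\chi\circ\phi_i$ on a set of positive Lebesgue measure. Straighten the fibers of $\phi_i$ near a density point at which it has largest rank. By Fubini's theorem, $\psi$ is constant on a set of positive measure in each of a non-null family of fibers. Its derivative along the fibers then vanishes on a set of positive measure. On that set $D(\phi_i,\psi)$ has rank $\rk\phi_i$, a contradiction. Hence $P(U_\psi)=1$, and Theorem~\ref{thm:main} applies.
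\end{proof}

\begin{remark}
The measures $Q_\pm$ generate identically distributed unpaired data. Thus no estimator of the law of $\psi$, with any sample sizes, has worst-case expected total variation error below $P(U_\psi)/2$ over the solutions $Q\le2P$. Corollary~\ref{cor:analytic} may also be applied to $\psi=(\phi_1,\dots,\phi_k)$. The joint law required by standard DCI has ambiguity one as soon as the joint map has larger rank than every single experiment.
\end{remark}

\section{Closedness and the Product Form of the I-Projection}\label{sec:product}

Robust sets give a representation of a limit of sums on most of the space. The remaining task is to patch these representations together.

\begin{theorem}\label{thm:closed}
For an admissible family, the space of sums $\sum_{F\in\cL}f_F$ of real $F$-measurable functions is closed under convergence in $\mu$-measure. In particular, suppose that the QoI maps are regular on $X$ and that $\mu$ is an absolutely continuous probability measure on $X$. Then the space of sums $\sum_if_i\circ\phi_i$ with Borel $f_i$ is closed under convergence in $\mu$-measure.
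\end{theorem}

\begin{proof}
The second statement follows from the first by Lemma~\ref{lem:admissible}. Let $g$ be a limit in measure of sums, and write $T_K=T_{0,K}$.

\medskip
{\bf Step 1 (Represent $g$ on a robust set):}
Let $K$ be robust, with constants $\eta,\gamma$, and let $g$ be bounded on $K$. For $0<\tau<1$, approximation and truncation give a sum of bounded terms that is within $\tau$ of $g$ on $K$, except on a set $D\subset K$ with $\mu(D)\le\tau$. Put $B=\cl_\eta D$. By robustness there is $f^\tau\in\cH_0$, bounded in norm independently of $\tau$, with $|T_Kf^\tau-g|\le\tau$ on $K\setminus B$. As $\tau\to0$ we have $\mu(B)\to0$. Hence any weak limit point $f$ of the $f^\tau$ satisfies $T_Kf=1_Kg$.

\medskip
{\bf Step 2 (Exhaust $X$ by increasing robust sets):}
Choose successively sets $Z_l$ that satisfy \eqref{eq:doeblin} and on which $g$ is bounded, and robust sets $K_l\subset Z_l$ with constants $\eta_l$. Let $\cl^l$ be the $\eta_l/2$-closure in $Z_l$, and let $C_l$ be its constant in Lemma~\ref{lem:closure}. We may arrange that $\mu(X\setminus K_l)\le2^{-l}/(C_1\cdots C_{l-1})$. For $l<L$ define, by downward recursion,
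\[
W_{L,L}:=X\setminus K_L,\qquad W_{l,L}:=(X\setminus K_l)\cup\cl^l(Z_l\cap W_{l+1,L}).
\]
These sets increase with $L$, decrease with $l$, and have measure at most $2^{1-l}$. The complement of $\bigcup_LW_{l,L}$ is $K_l$ with an $\eta_l/2$-closed set deleted, so it is robust. Replacing $K_l$ by this complement, we may assume that the $K_l$ increase to $X$ up to a null set.

\medskip
{\bf Step 3 (Stabilize the kernels):}
For a Borel set $A$, let $R^H_l(A)$ be the closure of $1_A\ker T_{H,K_l}$ in $L^2(\mu)^{\cL}$. These spaces decrease with $l$. We claim that, for every $H$ and $\varepsilon>0$, there is a set $A$ with $\mu(A)>1-\varepsilon$ for which $R^H_l(A)$ is eventually constant in $l$. This property passes to subsets of $A$.

We use downward induction on $H$. Choose $A$ with $\mu(A)>1-\varepsilon/2$, and $l_0$, such that $R_l^G(A)$ is constant for $l\ge l_0$ and all $G\succ H$. Let $V$ be the closed span of these spaces. Then $V\subset R_l^H(A)$ for all $l\ge l_0$.

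Apply Lemma~\ref{lem:fredholm} to $K_{l_0}$ with $B=\emptyset$. On almost every $H$-fiber, a vector $f\in\ker T_{H,K_{l_0}}$ that is orthogonal to all $\ker T_{G,K_{l_0}}$ with $G\succ H$ satisfies $\|Sf\|\ge\frac{11}{12}\|f\|$. Such vectors form a space of dimension at most $2m$. Hence the decreasing spaces $R^H_l(A)\ominus V$, $l\ge l_0$, have dimension at most $2m$ on almost every $H$-fiber, and they are eventually constant there. Deleting from $A$ the fibers on which this happens late proves the claim.

\medskip
{\bf Step 4 (Patch the representations):}
Apply the claim with $H=0$. We obtain sets $A^i$ with $\mu(A^i)>1-2^{-i}$, and increasing integers $l_i$, such that $R_l^0(A^i)$ is constant for $l\ge l_i$. We construct $f^i\in\cH_0$ with $T_{K_{l_i}}f^i=1_{K_{l_i}}g$, taking $f^1$ from Step 1.

Given $f^i$, use Step 1 to find a representation $f'$ of $g$ on $K_{l_{i+1}}$. Then $f'-f^i\in\ker T_{K_{l_i}}$. So there is $v\in\ker T_{K_{l_{i+1}}}$ with $\|1_{A^i}(f'-f^i-v)\|\le2^{-i}$. Put $f^{i+1}=f'-v$.

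Almost every point lies in all but finitely many $A^i$. Hence the $f^i$ converge almost everywhere. The components of the limit are $F$-measurable, and their sum is $N^{1/2}g$.
\end{proof}

Suppose now that some solution of the GSIP has finite Kullback--Leibler divergence from an initial distribution $\Pinit$. Let $P^\infty$ be the I-projection, that is, the solution of least divergence. It is the limit of iterative DCI under the hypotheses of \cite[Theorem 5.1]{JBW}. We use Csisz\'ar's theorem \cite[Theorem 3.1]{Csi}, which in this setting states that $\log(dP^\infty/d\Pinit)$ lies in the $L^1(P^\infty)$-closure of the sums $\sum_if_i\circ\phi_i$ with bounded $f_i$.

\begin{corollary}\label{cor:product}
Let $\Pinit$ be absolutely continuous, let some solution have finite divergence from it, and let the QoI maps be regular on $X$. Then there are positive Borel functions $q_i$ such that
\[
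\frac{dP^\infty}{d\Pinit}(\lambda)=\prod_{i=1}^kq_i(\phi_i(\lambda))\qquad\text{for $P^\infty$-a.e. }\lambda\in X.
\]
This applies near every point of $\Omega$. It applies on all of $\Lambda$ if the $\phi_i$ are analytic, have rank $d_i$ almost everywhere, and no two of them share a quantity.
\end{corollary}

\begin{proof}
If $P^\infty(X)>0$, apply Theorem~\ref{thm:closed} to $\mu=P^\infty(\cdot\mid X)$ and exponentiate. The last statement follows from Lemma~\ref{lem:regular}(b).
\end{proof}

\begin{remark}
No bounds on densities are assumed, and the joint law of the QoI may be singular with respect to the product of its marginals. The functions $\log q_i$ are not asserted to be integrable.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Scalar QoI Maps}
The linear example in \cite{JBW} uses $\phi_1=2\lambda_1+\lambda_2$ and $\phi_2=2.5\lambda_1+0.5\lambda_2$ on the unit square. Take $\psi=\lambda_2-\lambda_1$. Its mean is determined by the data, but Corollary~\ref{cor:analytic} gives $\amb(\psi)=1$ for every absolutely continuous $P$. This remains true after adding any finite number of analytic scalar experiments, provided that none is nonconstant with a gradient everywhere parallel to $\nabla\psi$. The same test applies to analytic sensor readings of a differential equation model, in any finite parameter dimension.

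\subsection{The Role of the Label}
Let $P$ be uniform on the unit square, with $\phi_1=\lambda_1$, $\phi_2=\lambda_2$ and $\psi=\max(\lambda_1,\lambda_2)$. The hidden set is null. Nevertheless $\amb(\psi)>0$, since the uniform distribution on the diagonal is also a solution. Recording which coordinate is larger removes the ambiguity. So the first inequality in Theorem~\ref{thm:main} can be strict.

\subsection{A Global Obstruction to the Product Form}
The following variant of a standard ergodic-theoretic construction shows that the global statement in Corollary~\ref{cor:product} needs a hypothesis beyond analyticity and full rank. Fix an irrational $\omega\in(0,1)$, and let $P$ be uniform on $\Lambda=((0,1)\cup(2,3))\setminus\{3-\omega\}$. Put $\phi_1=\lambda\bmod1$. Put $\phi_2=\lambda$ on $(0,1)$ and $\phi_2=(\lambda+\omega)\bmod1$ on $(2,3)$. Let $g$ equal $0$ on $(0,1)$, $1/2$ on $(2,5/2)$, and $-1/2$ on $[5/2,3)$. Take $\Pinit$ proportional to $e^{-g}P$.

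By ergodicity of the rotation through $\omega$, every absolutely continuous solution has constant density on each of the two intervals. All these solutions give $g$ mean zero, so $P^\infty=P$. A product form would give a measurable function $f$ on the circle with $f(x+\omega)-f(x)=\pm1/2$ almost everywhere. Then $e^{2\pi if}$ would be an eigenfunction of an irrational rotation with eigenvalue $-1$, which is impossible.

\section{Conclusions and Future Work}\label{sec:conclusions}

For smooth QoI maps and an absolutely continuous distribution carried by the regular set, unpaired experiments can identify the law of a prediction only if it is piecewise a function of one of them. This has a direct consequence for experimental design. To determine the law of an analytic prediction on a connected domain from analytic experiments, one must measure jointly a set of quantities that determines it locally. Additional separate measurements do not serve this purpose. The same stability estimate gives the product form of the I-projection, locally on the regular set and globally under the hypotheses of Lemma~\ref{lem:regular}(b).

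The following questions are not settled here.
\begin{itemize}
\item \textbf{Lower Smoothness:} The class $C^{d_i}$ is used only in Section~\ref{sec:geometry}. We do not know whether $C^1$ suffices for vector-valued maps, or what happens when $P$ charges the complement of $\Omega$.
\item \textbf{Weaker Metrics:} Ambiguity is measured here in total variation. Means and other smooth functionals can be determined much more accurately, and the proofs give no quantitative bounds for them.
\item \textbf{Integrability of the Factors:} Conditions under which the functions $\log q_i$ are integrable would be useful in the error analysis of iterative DCI.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AB} C.~D. Aliprantis and O.~Burkinshaw. \emph{Positive Operators}. Springer, 2006.

\bibitem{ABG} W.~O. Amrein, A.~Boutet de Monvel, and V.~Georgescu. \emph{$C_0$-Groups, Commutator Methods and Spectral Theory of $N$-Body Hamiltonians}. Birkh\"auser, 1996.

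\bibitem{Bal} Z.~M. Balogh. Size of characteristic sets and functions with prescribed gradient. \emph{J. Reine Angew. Math.} 564 (2003), 63--83.

\bibitem{BL} J.~M. Borwein and A.~S. Lewis. Decomposition of multivariate functions. \emph{Canad. J. Math.} 44 (1992), 463--482.

\bibitem{BJW} T.~Butler, J.~Jakeman, and T.~Wildey. Combining push-forward measures and Bayes' rule to construct consistent solutions to stochastic inverse problems. \emph{SIAM J. Sci. Comput.} 40 (2018), A984--A1011.

\bibitem{Copula} T.~Butler, T.~Jiang, J.~Silva, H.~Hakula, and T.~Wildey. Copula transformations for data-consistent inversion. arXiv:2609.02832, 2026.

\bibitem{CNSW} M.~Christ, A.~Nagel, E.~M. Stein, and S.~Wainger. Singular and maximal Radon transforms: analysis and geometry. \emph{Ann. of Math.} 150 (1999), 489--577.

\bibitem{Csi} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3 (1975), 146--158.

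\bibitem{Fr70} B.~L. Fridman. An estimate of the dimension of the null spaces of linear superpositions. \emph{Math. USSR-Sb.} 11 (1970), 101--114.

\bibitem{Fr72} B.~L. Fridman. A nowhere dense space of linear superpositions of functions of several variables. \emph{Math. USSR-Izv.} 6 (1972), 807--837.

\bibitem{GKRS} S.~Gutmann, J.~H.~B. Kemperman, J.~A. Reeds, and L.~A. Shepp. Existence of probability measures with given marginals. \emph{Ann. Probab.} 19 (1991), 1781--1797.

\bibitem{JBW} T.~Jiang, T.~Butler, T.~Wildey, T.~Kutta, and H.~Wang. Iterative data-consistent inversion with multiple push-forward constraints. \emph{Int. J. Uncertain. Quantif.} 16, no.~3 (2026), 27--60. Corrected version: arXiv:2603.00033.

\bibitem{Kol} A.~N. Kolmogorov. On the representation of continuous functions of several variables by superpositions of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114 (1957), 953--956.

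\bibitem{Lin} J.~Lindenstrauss. A remark on extreme doubly stochastic measures. \emph{Amer. Math. Monthly} 72 (1965), 379--382.

\bibitem{RT93} L.~R\"uschendorf and W.~Thomsen. Note on the Schr\"odinger equation and $I$-projections. \emph{Statist. Probab. Lett.} 17 (1993), 369--375.

\bibitem{RT98} L.~R\"uschendorf and W.~Thomsen. Closedness of sum spaces and the generalized Schr\"odinger problem. \emph{Theory Probab. Appl.} 42 (1998), 483--494.

\bibitem{SE} H.~Shi and D.~Estep. An iterative procedure for statistical calibration. arXiv:2611.33561, 2026.

\bibitem{VH} A.~G. Vitushkin and G.~M. Henkin. Linear superpositions of functions. \emph{Russian Math. Surveys} 22, no.~1 (1967), 77--125.

\end{thebibliography}

\end{document}
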